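\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newcommand{\Exp}{\mathsf E}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\oo}{{\bf o}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cW}{{\cal W}}
\newcommand{\ind}{\mathbb I}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{More Users Can Stabilize Saturated Slotted Aloha with Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study slotted Aloha with $N\ge2$ saturated users, where a packet that has collided $i$ times is sent with probability $\beta(i)$ and the first attempt is immediate, $\beta(0)=1$. We prove that: (i) if $i\beta(i)\to0$, the system is not ergodic for any $N$; (ii) if $i\beta(i)\to c\in(0,\infty)$ and $\gamma=c\,(1/\beta(1)-1)$, it is ergodic for $N>3/2+1/\gamma$, and non-ergodic with throughput one for $N<3/2+1/\gamma$; and (iii) every set of integers $N\ge2$ is exactly the set of populations for which some backoff law, not required to be monotone, is ergodic. In particular, the linear backoff $\beta(i)=1/(i+1)$ is unstable with two users and stable with three or more. The population-free ergodicity condition given by Barletta and Borgonovo for exponential backoff therefore has no counterpart for general laws.
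\end{abstract}

%---------------------------------------------------
\section{Introduction}\label{sec:intro}

In Aloha \cite{abramson} and in its slotted version \cite{roberts}, users share a channel on which simultaneous transmissions destroy one another. A user that learns only the outcome of its own attempts can react to congestion by \emph{backoff}: it transmits with a probability $\beta(i)$ that depends on the number $i$ of collisions of its current packet. The law $\beta$ is chosen without knowing the number of users $N$. It is therefore important to know how the stability of a fixed law depends on $N$.

For the exponential backoff (EB)
\begin{equation}\label{eq:EB}
\beta(i)=b^{-i-i_0},\qquad b>1,
\end{equation}
with saturated queues, Barletta and Borgonovo \cite{BB} give an answer in which $N$ does not appear: the Markov chain (MC) of the backoff indexes is ergodic exactly when $i_0>1$. When the first attempt is immediate, \emph{i.e.}, $i_0=0$, they find that one user captures the channel, again whatever $N$ is. They leave more general laws as a direction for future work.

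This raises two questions. How much must the backoff be slowed down to make immediate first attempts compatible with ergodicity? And how much of the independence from $N$ survives for other laws? One might expect, at least, that a law which is unstable with $N$ users stays unstable when further users join. We show that this fails already for linear backoff, and that for general laws the dependence on $N$ is completely arbitrary.

\subsection*{State of the Art}
With an infinite population and Poisson arrivals, Aldous \cite{aldous} proved that binary EB is unstable at every positive rate. Goldberg and Lapinskas \cite{GL} have recently extended this conclusion to all backoff laws. With $N$ queues, binary EB is known to be stable at rates that vanish as $N$ grows \cite{goodman,ammal}. H\aa stad \emph{et al.} \cite{hastad} studied the queued model under the polynomial law
\begin{equation}\label{eq:poly}
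\beta(i)=(i+1)^{-\alpha}.
\end{equation}
They proved stability at every total rate below one for $\alpha>1$, and instability for $\alpha\le1$ at any given rate once $N$ is large enough. These results concern the queue contents and do not classify the saturated chain.

Saturated systems are mostly analyzed under the decoupling assumption of Bianchi \cite{bianchi}, or with finer approximate models \cite{BBF}. Under decoupling every attempt collides with a fixed probability $q<1$. The mean access delay $\sum_iq^i/\beta(i)$ is then finite for every law of polynomial decay, so the approximation cannot detect the transition found here.

The closest works on the exact saturated chain are \cite{BB} and the recent paper by Combes \emph{et al.} \cite{CMB}, both on EB. The latter proves the threshold $i_0=1$ for two users. For $N>2$ it gives conditions in terms of the stationary probability that the channel is busy in systems with fewer users, and its sufficient condition for ergodicity becomes more restrictive as $N$ grows. We know of no earlier backoff law for which the saturated chain was shown to become ergodic when users are added. Our proofs do not rely on the results of \cite{BB} or \cite{CMB}.

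\subsection*{Contributions}
All our results are for saturated users and laws with $\beta(0)=1$ and $0<\beta(i)<1$ for $i\ge1$. No decoupling is assumed.

First, we prove a lower bound on any ergodic law: it must satisfy $\limsup i\beta(i)>0$ (Th.~\ref{th:fast}). Laws with $i\beta(i)\to\infty$ and $\sup_{i\ge1}\beta(i)<1$ are, on the contrary, ergodic for all $N$ (Th.~\ref{th:slow}). The border is formed by the asymptotically linear laws, for which we set
\begin{equation}\label{eq:linear}
c=\lim_{i\to\infty}i\beta(i)\in(0,\infty),\qquad \gamma=c\left(\frac1{\beta(1)}-1\right).
\end{equation}
For these laws we find the exact threshold (Th.~\ref{th:main}): the system is
\begin{equation}\label{eq:threshold}
\text{ergodic if }\ N>\frac32+\frac1\gamma,\qquad\text{not ergodic if }\ N<\frac32+\frac1\gamma .
\end{equation}
Stability thus requires a \emph{minimum} number of users, and every minimum is attained by a decreasing law. Below the threshold the throughput is one. We do not decide the case of equality, which concerns at most one $N$ and arises only when $2/\gamma$ is an odd integer.

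Second, for every set ${\cal N}\subseteq\{2,3,\ldots\}$ we construct one law that is ergodic for $N\in{\cal N}$ and null recurrent for all other $N\ge2$ (Th.~\ref{th:any}). For instance, some law is ergodic exactly when the number of users is prime. This construction uses non-monotone laws.

The proof of \eqref{eq:threshold} uses the drift method of Foster \cite{foster} with a quadratic test function, as in Lamperti \cite{lamperti}. Induction over subsystems with multi-step drifts is a classical device for random walks in an orthant \cite{FMM}, and is applied to EB in \cite{CMB}. The difficulty here is that, at the threshold, none of the subsystems with two or more users is ergodic, so there is no stationary distribution over which to average the drift. Laws that interleave long stretches of very different transmission probabilities appear, for another purpose, in \cite{GL}.

\subsection*{Organization}
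Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:prelim} contains the drift estimates, and Sec.~\ref{sec:main} derives the stability conditions from them. General laws are treated in Sec.~\ref{sec:general}, with the details of the construction in the appendices. Sec.~\ref{sec:concl} concludes the paper.

%---------------------------------------------------
\section{Backoff Model}\label{sec:model}

\subsection*{Notation}
Vectors are in boldface, and ${\bf e}_j$ is the $j$-th unit vector. We write $\Pr_\x$ and $\Exp_\x$ for probability and expectation from the initial state $\x$, $\ind(\cdot)$ for an indicator, and $\Exp[Z;{\cal A}]=\Exp[Z\,\ind({\cal A})]$. Throughout, $n=N-1$ and $\beta^*=\sup_{i\ge1}\beta(i)$. The letter $C$ denotes finite constants that do not depend on the state and may change from line to line.

\subsection*{Saturated Model}
A \emph{backoff law} is a sequence with $\beta(0)=1$ and $0<\beta(i)<1$ for $i\ge1$. Each of the users $u_1,\ldots,u_N$ always has a packet to send. In each slot a user with index $i$ transmits with probability $\beta(i)$, independently of the others. A user that transmits alone has a success, and its index becomes $0$. If several users transmit, each of their indexes increases by one. The vector of indexes, taken up to permutation, is an MC $\{\X_t\}$.

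We often use the following consequence of $\beta(0)=1$: \emph{just after a collision no index is zero}.

Let $\oo=\oo_N=(0,1,\ldots,1)$, and define
\[
\tau=\min\{t\ge1:\X_t=\oo\},\qquad m_N(\beta)=\Exp_\oo[\tau].
\]

\begin{lemma}\label{lem:path}
From every state, some path of at most $2N$ slots and of positive probability leads to $\oo$. If $\eta\le\beta(i)\le1-\eta$ for all $i\ge1$, where $\eta>0$, then $\tau$ has an exponential tail and $\Exp_\x[\tau]\le2N\eta^{-2N^2}$ for all $\x$.
\end{lemma}
\begin{IEEEproof}
For $N=1$ let the user transmit. For $N\ge2$ let all users collide. Then, for $j=2,\ldots,N$, let $u_j$ transmit alone and, in the next slot, together with $u_1$ only. Finally let $u_1$ transmit alone. No user with index $0$ is ever required to be silent, so under the stated bounds the path has probability at least $\eta^{2N^2}$.
\end{IEEEproof}

The states reachable from $\oo$ therefore form the only closed communicating class. It is aperiodic, since $\oo$ has a self-loop. We call the system ergodic (or stable), null recurrent, or transient according to this class. In particular, it is ergodic if and only if $m_N(\beta)<\infty$. Unless otherwise stated the system starts in $\oo$. The \emph{throughput} is the limit of the expected fraction of successful slots.

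\subsection*{Rounds}
Assume $\beta^*<1$. After a success, exactly one user, the \emph{leader}, has index $0$. The other $n$ users are the \emph{followers}. A \emph{round} consists of the slots up to and including the next success. Its length $R$ is almost surely finite, and the successful user \emph{wins} the round. If no follower transmits in the first slot, the leader wins and $R=1$. We denote by $\cW_j$ the event that follower $j$ wins. In that case the old leader takes position $j$ among the followers.

The follower indexes after $k$ rounds form an MC $\{\Y_k\}$ on $\cE=\{1,2,\ldots\}^n$, in which $\one=(1,\ldots,1)$ corresponds to $\oo$. Suppose that follower $j$ alone collides with the leader in the first slot. If the leader wins in the second slot, $x_j$ increases by one. If $j$ wins in the second slot, $x_j$ becomes $1$. In both cases the other coordinates are unchanged. Hence $\{\Y_k\}$ is irreducible.

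%---------------------------------------------------
\section{Preliminary Results}\label{sec:prelim}

In this section the law satisfies \eqref{eq:linear}. Thus $\beta^*<1$, and $c_1/i\le\beta(i)\le c_2/i$ for all $i\ge1$ and some $c_1,c_2>0$.

We allow followers to have index $\infty$, with $\beta(\infty)=0$. This extends $\{\Y_k\}$ to the compact space $\bar\cE=\{1,2,\ldots,\infty\}^n$. For $J\subseteq[n]=\{1,\ldots,n\}$, the \emph{face} $\cE_J$ is the set of states whose finite coordinates are exactly those in $J$. The chain never leaves a face, and on $\cE_J$ it is the round chain of a system with $|J|+1$ users. Define
\[
H(\x)=\sum_{j=1}^n\frac1{x_j},\qquad S_J(\x)=\sum_{j\in J}x_j,\qquad S=S_{[n]},\qquad \cD f(\x)=\Exp_\x[f(\Y_1)]-f(\x).
\]

\begin{lemma}\label{lem:moments}
Let $0\le r\le3$, and let $j_1,\ldots,j_r$ be followers, not necessarily distinct. Let ${\cal A}(j_1,\ldots,j_r)$ be the event that the round contains $r$ distinct transmissions made by $j_1,\ldots,j_r$, respectively. Then, for all $\x\in\bar\cE$,
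\[
\Exp_\x[R^2;{\cal A}(j_1,\ldots,j_r)]\le\frac{C}{x_{j_1}\cdots x_{j_r}} .
\]
\end{lemma}
\begin{IEEEproof}
Take independent variables $U_{j,t}$, uniform on $[0,1]$, where $j=0$ stands for the leader. User $j$ transmits in slot $t$ when $U_{j,t}$ is at most its current transmission probability. Let $1=s_0<s_1<\cdots$ be the slots in which the leader would transmit if all its attempts collided. The gaps $s_l-s_{l-1}$ are independent and geometric, with means at most $l/c_1$.

For $l\ge1$, call $s_l$ \emph{clear} if $U_{j,s_l}>\beta^*$ for all followers $j$. The round ends no later than the first clear slot. Let $\bar R$ be the fourth clear slot. Its rank $l$ has an exponential tail and is independent of the gaps. Hence all moments of $\bar R$ are finite, and they do not depend on $\x$.

On ${\cal A}(j_1,\ldots,j_r)$ there are slots $t_1,\ldots,t_r\le R$ such that the pairs $(j_a,t_a)$ are distinct and $U_{j_a,t_a}\le c_2/x_{j_a}$ for each $a$. Fix $t_1,\ldots,t_r$, and compute $\bar R$ after replacing these $r$ variables by independent copies. The result is independent of the replaced variables. It is also at least $R$, because one of its four clear slots is unaffected by the replacement. Summing over $t_1,\ldots,t_r$ gives the bound $\Exp[\bar R^{2+r}]\prod_a(c_2/x_{j_a})$.
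\end{IEEEproof}

Let $\zeta\le nR$ be the number of transmissions in the round by users other than the winner. On $\cE_J$ we have
\begin{equation}\label{eq:increment}
S_J(\Y_1)-S_J(\x)=\zeta-\sum_{j\in J}x_j\ind(\cW_j).
\end{equation}
The events $\{\zeta>0\}$ and $\{R>1\}$ imply ${\cal A}(k)$ for some $k$, and $\cW_j$ implies ${\cal A}(k,j)$ for some $k$. By Lemma~\ref{lem:moments}, for $\x\in\cE_J$ and $j\in J$, each of
\begin{equation}\label{eq:Hbounds}
\Exp_\x[R-1],\qquad\Exp_\x[\zeta^2],\qquad x_j\Exp_\x[R;\cW_j],\qquad\Exp_\x|S_J(\Y_1)-S_J(\x)|
\end{equation}
is at most $CH(\x)$. Moreover, the $j$-th coordinate $Y_{1,j}$ of $\Y_1$ differs from $x_j$ only on ${\cal A}(j)$, and $Y_{1,j}\le x_j+R$. Therefore
\begin{equation}\label{eq:upjump}
\Exp_\x\big[(Y_{1,j}^2-x_j^2)^+\big]\le C .
\end{equation}

\begin{lemma}\label{lem:drift}
The transition kernel of $\{\Y_k\}$ maps continuous functions on $\bar\cE$ to continuous functions. The function $G=\cD(S^2)/S$, defined on $\cE$, has a continuous extension to $\bar\cE$ that satisfies $|G|\le CH$ and
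\begin{align}
G&=c\,\big(2-(2n-1)\gamma+o(1)\big)H &&\text{as }H\to0,\label{eq:bulk}\\
G&<2\,\cD S_J &&\text{on }\cE_J,\quad \emptyset\ne J\ne[n].\label{eq:face}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $w_j(\x)=x_j\Pr_\x(\cW_j)$. The events $\cW_j$ are disjoint, so by \eqref{eq:increment} and \eqref{eq:Hbounds} the mean squared increment of $S$ is $\sum_jx_jw_j+O(H)$. Hence, on $\cE$,
\begin{equation}\label{eq:G}
G=2\Exp_\x[\zeta]-\sum_{j=1}^n\Big(2-\frac{x_j}S\Big)w_j+O(H/S).
\end{equation}
In particular $|G|\le CH$.

Let $H\to0$. If the round has no follower transmission, then $\zeta=0$. If it has exactly one, this occurs in the first slot, the leader wins, and $\zeta=1$. The remaining rounds contribute $O(H^2)$ by Lemma~\ref{lem:moments}. Thus
\[
\Exp_\x[\zeta]=\sum_j\beta(x_j)+O(H^2)=(c+o(1))H.
\]
A round won by $j$ with exactly two follower transmissions consists of a collision between the leader and one follower $k$, some idle slots, and the success of $j$. Put $\x'=\x+{\bf e}_k$ and $q=(1-\beta(1))\prod_i(1-\beta(x'_i))$. The probability of such a round is
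\begin{equation}\label{eq:two}
\beta(x_k)\prod_{i\ne k}(1-\beta(x_i))\cdot\frac q{1-q}\cdot\frac{\beta(x'_j)}{1-\beta(x'_j)} .
\end{equation}
Here $q/(1-q)\to1/\beta(1)-1$. Rounds won by $j$ with three or more follower transmissions have probability $O(H^2/x_j)$. Summing over $k$ we get $w_j=(c\gamma+o(1))H$. Since $\sum_j(2-x_j/S)=2n-1$ and $S\to\infty$, \eqref{eq:G} gives \eqref{eq:bulk} on $\cE$.

Now let $\x\to\z\in\cE_J$ in $\bar\cE$, so that eventually $x_j=z_j$ for $j\in J$. Drive the rounds from $\x$ and from $\z$ with the same uniform variables. They coincide unless a follower outside $J$ transmits, which has vanishing probability by Lemma~\ref{lem:moments}. This proves the first claim. Since $R$ has bounded second moment, it also shows that $\Exp_\x[\zeta]$ and the expected number $I(\x)$ of idle slots in the round are continuous, and that $w_j(\x)\to w_j(\z)$ for $j\in J$.

Take now $\x\in\cE$ and $j\notin J$, and let $\x^j$ be $\x$ with $x_j$ replaced by $\infty$. Follower $j$ wins at its first transmission with probability
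\[
\beta(x_j)\,\Exp_{\x^j}\Big[\sum_{t\le R}(1-\beta(x_j))^{t-1}\,\ind(\text{slot $t$ is idle})\Big]=\beta(x_j)\big(I(\z)+o(1)\big),
\]
and it transmits twice with probability $O(x_j^{-2})$. So $w_j(\x)\to cI(\z)$. If $J\ne[n]$, then $S\to\infty$ and $\sum_{j\notin J}x_j/S\to1$, and \eqref{eq:G} gives
\[
G(\x)\to2\,\cD S_J(\z)-\big(2(n-|J|)-1\big)\,cI(\z).
\]
Thus $G$ has a limit at every point of $\bar\cE\setminus\cE$. As $\cE$ is dense, these limits define a continuous extension, which inherits $|G|\le CH$ and \eqref{eq:bulk}. Finally, $I(\z)>0$ when $J\ne\emptyset$, which proves \eqref{eq:face}.
\end{IEEEproof}

Assume from now on that $(2n-1)\gamma\ne2$, and let $\sigma\in\{-1,1\}$ be the sign of $2-(2n-1)\gamma$. By \eqref{eq:bulk}, $G$ has sign $\sigma$ when \emph{all} followers have large indexes. The next lemma deals with the remaining states.

\begin{lemma}\label{lem:blocks}
For every nonempty $J\subseteq[n]$ there are $\epsilon>0$, an integer $T$, and a finite set $F\subset\cE_J$ such that every $\x\in\cE_J\setminus F$ satisfies at least one of the following:
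\begin{itemize}
\item[(A)] $\sigma G(\x)\ge\epsilon H(\x)$;
\item[(B)] $\sigma\Exp_\x\big[\sum_{k<\nu}G(\Y_k)\big]\ge\epsilon$ for some stopping time $\nu$ with $1\le\nu\le T$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $V_T(\x)$ be the maximum of the left side of (B) over stopping times $1\le\nu\le T$. Then $V_1=\sigma G$ and $V_{T+1}(\x)=\sigma G(\x)+\Exp_\x[V_T(\Y_1)^+]$. So $V_T$ is nondecreasing in $T$ and, by Lemma~\ref{lem:drift}, continuous on $\bar\cE$. Call $\z$ \emph{good} if $V_T(\z)>0$ for some $T$. The lemma follows by induction on $|J|$ from the two steps below. For $|J|=1$ the hypothesis of the first step is empty.

\emph{Step 1: if all states of the faces $\cE_{J'}$ with $\emptyset\ne J'\subsetneq J$ are good, then the lemma holds for $J$.}
By \eqref{eq:bulk} there are $h_0,\epsilon_0>0$ such that $\sigma G\ge\epsilon_0H$ whenever $H<h_0$. Let ${\cal K}$ be the set of points of the closure of $\cE_J$ at which $H\ge h_0$. The set ${\cal K}\setminus\cE_J$ is compact and consists of good states. It is therefore contained in one of the increasing open sets $\{V_T>1/T\}$. For this $T$, the set $F={\cal K}\cap\{V_T\le1/T\}$ is a compact subset of the discrete set $\cE_J$, hence finite. Take $\epsilon=\min\{\epsilon_0,1/T\}$.

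\emph{Step 2: if the lemma holds for $J\ne[n]$, then all states of $\cE_J$ are good.}
Cut the trajectory into consecutive \emph{blocks}. A block lasts one round if its initial state is in $F$ or satisfies (A). Otherwise it lasts for the time $\nu$ of (B). Put $\epsilon'=\epsilon/(nT)$. Since $H\le n$, the sum of $\sigma G-\epsilon'H$ over a block that starts outside $F$ has nonnegative conditional mean.

Let $\one_J\in\cE_J$ be the state whose finite coordinates all equal $1$, and let $\rho=\min\{k\ge1:\Y_k=\one_J\}$. Since $F$ is finite and $\one_J$ is reachable from each of its states, the expected number of visits to $F$ before $\rho$ is bounded uniformly in the initial state. Sum over the blocks that start before $\rho\wedge s$. The last of them overshoots by fewer than $T$ rounds, and $G$ and $H$ are bounded. Hence
\begin{equation}\label{eq:blocksum}
\sigma\Exp_\z\Big[\sum_{k<\rho\wedge s}G(\Y_k)\Big]\ge\epsilon'\,\Exp_\z\Big[\sum_{k<\rho\wedge s}H(\Y_k)\Big]-C
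\end{equation}
for all $\z\in\cE_J$ and $s\ge1$, with $C$ independent of $\z$ and $s$.

Let $\Gamma(\z)=\Exp_\z[\sum_{k<\rho}H(\Y_k)]$. If $\Gamma(\z)=\infty$, then \eqref{eq:blocksum} shows that $\z$ is good.

Suppose $\Gamma(\z)<\infty$. By \eqref{eq:Hbounds}, the total variation of $S_J(\Y_k)$ up to time $\rho$ has finite mean. So, almost surely, $S_J$ stays bounded before $\rho$, and $H\ge1/S_J$ stays bounded away from zero. As $\sum_{k<\rho}H(\Y_k)$ is finite, $\rho<\infty$ almost surely. By \eqref{eq:face} and dominated convergence,
\begin{equation}\label{eq:cycle}
\lim_{s\to\infty}\Exp_\z\Big[\sum_{k<\rho\wedge s}G(\Y_k)\Big]<2\,\Exp_\z\Big[\sum_{k<\rho}\cD S_J(\Y_k)\Big]=2\big(|J|-S_J(\z)\big)\le0 .
\end{equation}
If $\sigma=-1$, this shows that $\z$ is good. If $\sigma=1$, then \eqref{eq:blocksum} and \eqref{eq:cycle} show that $S_J$ is bounded on the set $\{\Gamma<\infty\}$. But for $j\in J$ the state $\z+{\bf e}_j\ne\one_J$ is reachable from $\z$ in one round, so $\Gamma(\z)<\infty$ implies $\Gamma(\z+{\bf e}_j)<\infty$. Hence, for $\sigma=1$, the set $\{\Gamma<\infty\}$ is empty.
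\end{IEEEproof}

These lemmas also explain why more users help. A follower can succeed only while the leader is backing off, and the leader backs off only after colliding with some follower. Each attempt by a follower therefore opens an opportunity for \emph{all} $n$ followers. This is the origin of the factor $2n-1$ in \eqref{eq:bulk}. Lemma~\ref{lem:blocks} shows that contention among users with small indexes cannot reverse the resulting sign.

%---------------------------------------------------
\section{Main Results}\label{sec:main}

We begin with the lower bound: a law that backs off faster than linearly is never ergodic. The first two theorems do not use Sec.~\ref{sec:prelim}.

\begin{theorem}\label{th:fast}
If a backoff law satisfies $i\beta(i)\to0$, then the system is not ergodic for any $N\ge2$.
\end{theorem}
\begin{IEEEproof}
Put $C_0=(n+1)(1+1/\beta(1))$ and $\epsilon=1/(4nC_0)$. Choose $i_1\ge2$ such that $\beta(i)\le\epsilon/i$ for $i\ge i_1$. Start $\{\Y_k\}$ from $(i_1,\ldots,i_1)$, and let ${\cal B}_k$ be the event that each of the first $k$ rounds has at most one follower transmission. On ${\cal B}_k$ no coordinate decreases, so $\tau>k$.

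For a state $\x$ with all $x_j\ge i_1$, put $h=\sum_j\beta(x_j)$ and $a=\sum_j\beta(x_j)/x_j$. Then $h^2\le n\sum_j\beta(x_j)^2\le n\epsilon a$. Let $\kappa_j$ be the probability that $j$ transmits in the first slot and the round has a second follower transmission. After its first collision the leader transmits again after $1/\beta(1)$ slots on average. Thus
\[
\kappa_j\le\beta(x_j)\Big(1+\frac1{\beta(1)}\Big)\Big(h+\frac\epsilon{x_j}\Big),\qquad \kappa=\sum_j\kappa_j\le C_0\epsilon a=\frac a{4n}.
\]
Let $\phi(\x)=\prod_jx_j^{1/n}$. Since $1/(2nx)\le(1+1/x)^{1/n}-1\le1$ for $x\ge1$,
\[
\frac{\Exp_\x[\phi(\Y_1);{\cal B}_1]}{\phi(\x)}\ge1-\kappa+\sum_j(\beta(x_j)-\kappa_j)\Big(\big(1+\tfrac1{x_j}\big)^{1/n}-1\Big)\ge1-2\kappa+\frac a{2n}\ge1 .
\]
Hence $\Exp[\phi(\Y_k);{\cal B}_k]\ge1$ for all $k$.

Now let $Q(\x)=\sum_jx_j^2\ge\phi(\x)^2$. The quantity $\Exp[Q(\Y_k);{\cal B}_k]$ grows by at most $3n\epsilon$ per round, because $\beta(x_j)(2x_j+1)\le3\epsilon$. By the Cauchy--Schwarz inequality, $\Pr({\cal B}_k)\ge1/(ni_1^2+3n\epsilon k)$, which is not summable. So $\tau$ has infinite mean from a state that is reachable from $\oo$.
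\end{IEEEproof}

\begin{theorem}\label{th:slow}
If a backoff law satisfies $i\beta(i)\to\infty$ and $\beta^*<1$, then the system is ergodic for every $N\ge2$.
\end{theorem}
\begin{IEEEproof}
A user that has just collided and has index $i$ succeeds in the next slot with probability at least $\theta\beta(i)$, where $\theta=(1-\beta^*)^n$. So a packet reaches index $l$ with probability at most $\exp(-\theta\sum_{i=2}^{l-1}\beta(i))=O(l^{-3})$. It then stays at that index for $1/\beta(l)=O(l)$ slots on average. At most $t+N$ packets are started in $t$ slots. The expected number of these slots in which some index is at least $l$ is therefore $O((t+N)/l)$. Thus a finite set of states is visited with positive frequency, which implies ergodicity.
\end{IEEEproof}

Between these two regimes the number of users decides.

\begin{theorem}\label{th:main}
Let a backoff law satisfy \eqref{eq:linear}, and let $N\ge2$. The system is ergodic if $(2N-3)\gamma>2$, and it is not ergodic if $(2N-3)\gamma<2$.
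\end{theorem}
\begin{IEEEproof}
Note that $2N-3=2n-1$. Let $\rho=\min\{k\ge1:\Y_k=\one\}$. Rounds last at least one slot and have bounded mean length, so the system is ergodic if and only if $\Exp_\one[\rho]<\infty$.

Apply Lemma~\ref{lem:blocks} with $J=[n]$. In case (A) we have $\sigma\cD(S^2)\ge\epsilon SH\ge\epsilon$. In case (B), since $G$ is bounded and $\Exp_\x|S(\Y_k)-S(\x)|\le Ck$ by \eqref{eq:Hbounds},
\[
\sigma\Exp_\x[S^2(\Y_\nu)-S^2(\x)]=\sigma\Exp_\x\Big[\sum_{k<\nu}S(\Y_k)G(\Y_k)\Big]\ge\epsilon S(\x)-CT^2 .
\]
This is at least $\epsilon$ except on a finite set, which we add to $F$.

Cut the trajectory into blocks as in Step~2 of Lemma~\ref{lem:blocks}. Let $0=\nu_0<\nu_1<\cdots$ be their starting times, and let $l^*=\min\{l:\nu_l\ge\rho\}$. The drift of $S^2$ is bounded on $F$, and the expected number of visits to $F$ before $\rho$ is bounded. Therefore, for all $\x\in\cE$ and all $l$,
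\begin{equation}\label{eq:foster}
\sigma\Big(\Exp_\x\big[S^2(\Y_{\nu_{l\wedge l^*}})\big]-S^2(\x)\Big)\ge\epsilon\,\Exp_\x[l\wedge l^*]-C .
\end{equation}

If $(2N-3)\gamma>2$, then $\sigma=-1$, and \eqref{eq:foster} gives $\epsilon\Exp_\x[l^*]\le S^2(\x)+C$. Since $\rho\le Tl^*$, the system is ergodic.

If $(2N-3)\gamma<2$, then $\sigma=1$. Suppose that the system is ergodic. By irreducibility, $\Exp_\x[\rho]<\infty$ for all $\x\in\cE$. From $S^2\le n\sum_jx_j^2$ and \eqref{eq:upjump} we get
\[
\Exp_\x\Big[\max_{k\le\rho+T}S^2(\Y_k)\Big]\le n\sum_jx_j^2+C\,\Exp_\x[\rho+T]<\infty .
\]
As $\rho\le\nu_{l^*}\le\rho+T$, we may let $l\to\infty$ in \eqref{eq:foster} by dominated convergence. This yields
\[
S^2(\x)\le C+\Exp_\x\big[S^2(\Y_{\nu_{l^*}})\big]\le C+\Exp_\one\Big[\max_{k\le T}S^2(\Y_k)\Big].
\]
The right side is finite and does not depend on $\x$, which is impossible.
\end{IEEEproof}

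\begin{corollary}\label{cor:examples}
For every $a>0$, the linear backoff $\beta(i)=1/(1+ai)$ is ergodic if and only if $N\ge3$. For every integer $m\ge2$, the decreasing law
\[
\beta(0)=1,\qquad\beta(i)=\frac1{2+(m-7/4)(i-1)},\quad i\ge1,
\]
is ergodic if and only if $N\ge m$. In both statements $N\ge2$.
\end{corollary}
\begin{IEEEproof}
The value of $3/2+1/\gamma$ is $5/2$ in the first case and $m-1/4$ in the second.
\end{IEEEproof}

Ergodicity in saturation is thus settled for the whole polynomial family \eqref{eq:poly}. It holds for all $N\ge2$ if $0<\alpha<1$, for none if $\alpha>1$, and exactly for $N\ge3$ if $\alpha=1$. The threshold also shows in the throughput.

\begin{theorem}\label{th:throughput}
Let a backoff law satisfy \eqref{eq:linear}, and let $N\ge2$. The throughput is one if $(2N-3)\gamma<2$, and lies strictly between zero and one if $(2N-3)\gamma>2$.
\end{theorem}
\begin{IEEEproof}
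In the second case $\oo$ is visited with positive frequency, and from $\oo$ both a success and a collision have positive probability.

In the first case, consider the averages over $k<s$ of the distributions of $\Y_k$ on the compact space $\bar\cE$. By the first claim of Lemma~\ref{lem:drift}, every weak limit point as $s\to\infty$ is invariant. So is its restriction to each face. By Th.~\ref{th:main} applied to $|J|+1\le N$ users, no face with $J\ne\emptyset$ carries an invariant probability. Every limit point is therefore concentrated at $(\infty,\ldots,\infty)$, and $\sum_{k<s}\Exp[H(\Y_k)]=o(s)$. By \eqref{eq:Hbounds}, the first $s$ rounds contain $o(s)$ unsuccessful slots on average. The same then holds for the first $s$ slots.
\end{IEEEproof}

%---------------------------------------------------
\section{General Backoff Laws}\label{sec:general}

We now show that, without any regularity of the law, nothing at all constrains the dependence on $N$.

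\begin{theorem}\label{th:any}
For every set ${\cal N}\subseteq\{2,3,\ldots\}$ there is a backoff law, not necessarily monotone, under which the system with $N\ge2$ users is ergodic if $N\in{\cal N}$ and null recurrent if $N\notin{\cal N}$.
\end{theorem}

Call a law \emph{plain} if $\beta(1)=1/2$ and $\beta(i)=1/2$ for all large $i$. By Lemma~\ref{lem:path}, a plain law is ergodic for every $N$. The following lemma changes a plain law at large indexes so as to slow down one chosen population.

\begin{lemma}\label{lem:surgery}
Let $\beta$ be plain and let $2\le N_0\le M$. For all large $L$ there are plain laws $\beta_L$, equal to $\beta$ at all indexes below $L$, such that
\[
\lim_{L\to\infty}m_{N_0}(\beta_L)=\infty,\qquad\limsup_{L\to\infty}m_N(\beta_L)\le m_N(\beta)\quad\text{for }2\le N\le M,\ N\ne N_0 .
\]
\end{lemma}

The proof is in Appendices~\ref{app:filter} and~\ref{app:trap}. The law $\beta_L$ has three new parts. The first is a stretch of probabilities close to one, which is hard to cross unless at least $N_0$ users keep one another colliding. The second is a stretch of small probabilities, which becomes harder to cross as $N$ grows, for the reason given at the end of Sec.~\ref{sec:prelim}. The third is a single index with a very long waiting time. Among the populations up to $M$, only $N_0$ reaches this index often enough to be affected.

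\begin{IEEEproof}[Proof of Theorem~\ref{th:any}]
If ${\cal N}$ contains every $N\ge2$, take any plain law. Otherwise let $N_1,N_2,\ldots$ list the integers $N\ge2$ outside ${\cal N}$, each infinitely often. Start with a plain law $\beta^{(0)}$ and $t_0=1$.

Given $\beta^{(k-1)}$ and $t_{k-1}$, apply Lemma~\ref{lem:surgery} with $N_0=N_k$, $M=\max\{k,N_k\}$, and a large $L>t_{k-1}$. We obtain a plain law $\beta^{(k)}$ with $m_{N_k}(\beta^{(k)})>k$ and
\begin{equation}\label{eq:small}
m_N(\beta^{(k)})\le m_N(\beta^{(k-1)})+2^{-k},\qquad 2\le N\le k,\ N\ne N_k .
\end{equation}
Choose $t_k>t_{k-1}$ so large that, for $N_k$ users under $\beta^{(k)}$,
\begin{equation}\label{eq:freeze}
\Exp_\oo[\tau\wedge t_k]>k,\qquad{\Pr}_\oo(\tau>t_k)<1/k .
\end{equation}
All later laws agree with $\beta^{(k)}$ up to index $t_k$. So the laws converge to a backoff law $\beta$ that also agrees with $\beta^{(k)}$ up to index $t_k$.

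The first $t$ slots from $\oo$ involve only $\beta(0),\ldots,\beta(t)$. Hence \eqref{eq:freeze} holds under $\beta$, and every $N\notin{\cal N}$ is null recurrent. If $N\in{\cal N}$, then $\Exp_\oo[\tau\wedge t_k]\le m_N(\beta^{(k)})$ under $\beta$, and the right side is bounded in $k$ by \eqref{eq:small}. So $m_N(\beta)<\infty$.
\end{IEEEproof}

%---------------------------------------------------
\section{Conclusions}\label{sec:concl}

With immediate first attempts, a saturated slotted Aloha system cannot be ergodic if it backs off faster than linearly. Under an asymptotically linear law it is ergodic above the population $3/2+1/\gamma$ and not below it. For unrestricted laws the set of stable populations is arbitrary, so stability for some numbers of users implies nothing about any other number.

Three questions remain open: the case $(2N-3)\gamma=2$, the distinction between null recurrence and transience below the threshold, and the description of all sets of stable populations that nonincreasing laws can produce. Corollary~\ref{cor:examples} shows that these include every set $\{m,m+1,\ldots\}$ with $m\ge2$.

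\appendices

%---------------------------------------------------
\section{}\label{app:filter}

Fix a plain law $\beta$ and integers $2\le N_0\le M$. Choose $\eta>0$ with $\eta\le\beta(i)\le1-\eta$ for $i\ge1$. In both appendices $N\le M$, the integer $L$ is large, and limits are taken as $L\to\infty$. Constants depend on $\beta$ and $M$, but not on $L$. Put
\[
\delta=L^{-4},\qquad K=L^3\delta^{-(N_0-2)},\qquad p=\delta^{M+1},\qquad\ell=L+K+L^2/p,
\]
and define the auxiliary law
\[
\hat\beta(i)=\begin{cases}\beta(i),&i<L,\\ 1-\delta,&L\le i<L+K,\\ p,&i\ge L+K.\end{cases}
\]
Call a user \emph{loud} if its index is in the second range, and \emph{quiet} if it is in the third. Since $p\le\hat\beta(i)\le1-\delta$ for $i\ge1$, Lemma~\ref{lem:path} gives a constant $A\ge1$ such that
\begin{equation}\label{eq:polytime}
\Exp_\x[\tau]\le L^A\quad\text{under }\hat\beta,\text{ for all }\x\text{ and all }N\le M .
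\end{equation}
Let $r_N$ be the probability, for $N$ users under $\hat\beta$ and starting from $\oo$, that some index reaches $\ell$ before time $\tau$. Note that $r_1=0$.

\begin{lemma}\label{lem:filter}
Let $g=(N_0-1)^2$. For large $L$,
\[
r_{N_0}\ge e^{-(g+1)L^2},\qquad r_N\le e^{-(g+2)L^2}\quad\text{for }N\le M,\ N\ne N_0 .
\]
\end{lemma}
\begin{IEEEproof}
Call a state \emph{calm} if one user has index $0$ and all the others are quiet. Consider a round from a calm state. If the leader wins, the state is calm again. Call the round \emph{disturbed} if a follower transmits in its first slot. This has probability $(1+o(1))np$.

As long as there have been at most two follower transmissions, the leader has index at most $2$ and transmits with probability at least $\eta$ in each slot. Hence a third follower transmission has probability $O(p^3)$. For the same reason, the expected number of slots after the first, counted until the round ends or a third follower transmission occurs, is $O(p)$. Formula \eqref{eq:two} is exact for any law. Applying it to $\hat\beta$, with $\hat\beta(1)=1/2$, gives
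\begin{equation}\label{eq:calm}
\Pr(\text{a follower wins})=(1+o(1))\,n^2p^2 .
\end{equation}

\emph{The case $N=N_0$.}
From $\oo$, let all users transmit for $L$ slots. This has probability at least $\eta^{NL}$ and leads to $(L,L+1,\ldots,L+1)$.

Choose $B$ such that $B-\mu=K-2$, where $\mu=\lfloor(B+1)\delta\rfloor$. This is possible because $B-\mu$ grows in steps of $0$ or $1$, and we have $B\le2K$. Drive each user in the next $B$ slots by independent coins that prescribe silence with probability $\delta$. Since $\mu$ is a mode of the binomial distribution, all users have exactly $\mu$ silences with probability at least $(B+1)^{-N}$. Given this event, the sets of silent slots are independent and uniform. The conditional probability that some slot has at least $N-1$ silent users is then at most
\[
BN(\mu/B)^{N-1}=O(K\delta^{N_0-1})=O(1/L).
\]
If there is no such slot, all $B$ slots are collisions and all users remain loud, so the coins are the correct ones. The resulting state is $(L+K-2,L+K-1,\ldots,L+K-1)$. With probability $1-o(1)$, all users transmit once more and then the first user transmits alone. We have thus reached a calm state, before $\tau$, with probability at least $e^{-CL}$.

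By \eqref{eq:calm}, a disturbed round is won by the leader with conditional probability $1-(1+o(1))np$, and in that case the index of some follower increases. If the leader wins the next $nL^2/p$ disturbed rounds, some follower reaches $\ell$. Therefore
\[
r_{N_0}\ge e^{-CL}\big(1-(1+o(1))np\big)^{nL^2/p}=e^{-(g+o(1))L^2}.
\]

\emph{The case $2\le N<N_0$.}
A loud user that has just collided succeeds in the next slot with probability at least $(1-\delta)\delta^{N-1}\ge\delta^{N_0-2}/2$. So a user that has just entered index $L$ becomes quiet before its next success with probability at most $\exp(-K\delta^{N_0-2}/2)=e^{-L^3/2}$. By \eqref{eq:polytime}, the expected number of such entries before $\tau$ is at most $NL^A$. Hence $r_N\le NL^Ae^{-L^3/2}$.

\emph{The case $N>N_0$.}
Fix a user $v$. We claim that, uniformly over the states in which $v$ is quiet,
\begin{equation}\label{eq:claim}
\Pr\big(v\text{ has no success in the next }(1-1/L)p^{-2}\text{ slots}\big)\le e^{-n^2}+o(1).
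\end{equation}
We prove this in three steps.

(a) From a state that is not calm, $v$ succeeds within two slots with probability at least $\eta p\delta^n$. Indeed, if no index is zero, $v$ transmits alone with probability at least $p\delta^n$. If some index is zero, a second user is not quiet. It causes a collision with probability at least $\eta$, after which no index is zero. Put $s_1=2\lceil L/(\eta p\delta^n)\rceil$, so that $s_1=o(p^{-2}/L)$. With probability at least $1-e^{-L}$, within $s_1$ slots either $v$ succeeds or a calm state is visited.

(b) From a calm state, by \eqref{eq:calm}, one of the next $(1-2/L)p^{-2}$ rounds is won by a follower with probability $1-e^{-n^2}-o(1)$. Stop at the first such round. Outside an event of probability $o(1)$, no round up to that one has three follower transmissions and, by Markov's inequality, their total length exceeds their number by at most $L/p$. Then either $v$ is the winner, or two users have indexes $0$ and $1$ while all the others, including $v$, are quiet.

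(c) From the latter state, no calm state can be visited before some index passes from $L-1$ to $L$. Until that happens nobody is loud. So a user that has just collided and has index in $[2,L-1]$ succeeds in the next slot with probability at least $\eta^N$. An index therefore passes to $L$ within $s_1$ slots with probability at most $Ns_1(1-\eta^N)^{L-2}=o(1)$. By (a), $v$ succeeds within $s_1$ slots with probability $1-o(1)$.

The three steps use at most $2s_1+(1-2/L)p^{-2}+L/p\le(1-1/L)p^{-2}$ slots, which proves \eqref{eq:claim}.

By Chebyshev's inequality, a user that transmits with probability $p$ makes fewer than $1/p$ attempts in $(1-1/L)p^{-2}$ slots, with probability $1-O(pL^2)$. So the next $1/p$ attempts of a quiet user all collide with probability at most $e^{-n^2}+o(1)$, whatever the state. Moving from index $L+K$ to index $\ell$ requires $L^2$ such groups of attempts in a row. Counting the entries to index $L+K$ as in the previous case, we obtain
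\[
r_N\le NL^A\big(e^{-n^2}+o(1)\big)^{L^2}.
\]
Since $n^2\ge N_0^2\ge g+3$, the lemma follows.
\end{IEEEproof}

%---------------------------------------------------
\section{}\label{app:trap}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:surgery}]
Starting from $\oo$, the systems under $\beta$ and $\hat\beta$ coincide until some index reaches $L$, which takes at least $L-1$ slots. Under $\beta$ the time $\tau$ has an exponential tail. So index $L$ is reached before $\tau$ with probability exponentially small in $L$. Together with \eqref{eq:polytime}, this gives
\begin{equation}\label{eq:hat}
r_{N_0}\to0,\qquad m_N(\hat\beta)\le m_N(\beta)+o(1).
\end{equation}
Put $D=L^A/r_{N_0}$, and define the plain law
\[
\beta_L(i)=\hat\beta(i)\ \text{ for }i<\ell,\qquad\beta_L(\ell)=1/D,\qquad\beta_L(i)=1/2\ \text{ for }i>\ell .
\]
Call a user \emph{trapped} if its index is $\ell$. The systems under $\hat\beta$ and $\beta_L$ coincide until some user is trapped. A trapped user must transmit before $\oo$ can be visited, and this takes $D$ slots on average. Hence $m_{N_0}(\beta_L)\ge r_{N_0}D=L^A\to\infty$.

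For the other populations it suffices to prove that
\begin{equation}\label{eq:return}
\Exp_\x[\tau]\le L^CD\quad\text{under }\beta_L,\text{ for all }\x\text{ and all }N\le M .
\end{equation}
Indeed, for $N\ne N_0$, \eqref{eq:hat}, \eqref{eq:return} and Lemma~\ref{lem:filter} then give
\[
m_N(\beta_L)\le m_N(\hat\beta)+r_NL^CD\le m_N(\beta)+o(1)+L^{C+A}e^{-L^2}.
\]

For $1\le k\le N$, call a state \emph{$k$-settled} if $N-k$ users are trapped and the other $k$ are in state $\oo_k$. The $N$-settled state is $\oo$. We show that each of the following two moves is completed within $2D$ slots with probability at least $L^{-C}$.

\emph{From any state to a settled state.} Let the trapped users be silent while the others follow the path of Lemma~\ref{lem:path}. Restart the path, with fewer users, whenever someone becomes trapped. Every prescribed action has probability at least $p$. So within $2N^2$ slots, with probability at least $p^{2N^3}$, either the state is settled or all users are trapped. In the latter case, with probability bounded away from zero, the first transmission occurs within $D$ slots and is a success. The state is then $1$-settled.

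\emph{From a $k$-settled to a $(k+1)$-settled state, $k<N$.} Run the $k$ untrapped users as a separate system under $\hat\beta$, for $s=\lfloor1/(4r_{N_0})\rfloor$ excursions from $\oo_k$. This describes their true evolution until one of them reaches $\ell$ or a trapped user transmits. By Lemma~\ref{lem:filter}, $r_k\le r_{N_0}$, so with probability at least $3/4$ no index reaches $\ell$ in these excursions. By \eqref{eq:polytime} and Markov's inequality, with probability at least $3/4$ their total length is at most $4sL^A\le D$. When both events occur, the excursions begin in $s$ distinct slots among the first $D$.

The first transmission times of the trapped users are independent of this separate system. A given trapped user makes its first transmission in one of those $s$ slots, with all other trapped users silent up to and including that slot, with probability at least
\[
\frac sD\Big(1-\frac1D\Big)^{ND}\ge L^{-C}.
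\]
It collides with the user of index $0$ and moves to index $\ell+1$. The other $k$ untrapped users now have indexes at most $2$. Let these $k+1$ users follow the path of Lemma~\ref{lem:path} while the rest are silent. This has probability at least $p^{2N^2}$, traps nobody, and ends in a $(k+1)$-settled state.

Combining at most $N$ moves, $\oo$ is reached from any state within $2ND$ slots with probability at least $L^{-C}$. This proves \eqref{eq:return}.
\end{IEEEproof}

\end{document}
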